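# The exact rate at which Shannon optimal priors on smooth iid experiments converge to Jeffreys' prior

Claude

*Autonomous unpublished manuscript*

## SUMMARY

In 1998, H.R. Scholl proved that Shannon optimal priors on regular iid experiments converge weakly to Jeffreys' prior. We determine the leading error term. The parameter set is assumed to be a compact Lipschitz domain in $\mathbb R^d$. On a neighbourhood of it, the family is assumed identifiable, with positive definite Fisher information and a $C^3$ log-likelihood whose increments and derivatives have an envelope with six moments. Then, up to $o(n^{-1/2})$ in Wasserstein distance, every optimal prior for $n$ observations is proportional to $v+\kappa n^{-1/2}\sigma$. Here $v$ is the Fisher volume, $\sigma$ is the Fisher surface measure of the boundary, and $\kappa>0$ is a universal constant. This gives the sharp rate $n^{-1/2}$, with exact constants for the Wasserstein distance and for the probabilities of regular sets. The rescaled distance to the boundary is described by a universal discrete measure.

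*Keywords*: Jeffreys' prior, Shannon optimal priors, least favourable priors, rate of convergence, boundary layer, channel capacity

## 1. INTRODUCTION

In 1956, D.V. Lindley proposed to measure the value of an experiment by the mutual information between parameter and data. Priors maximizing this quantity are called Shannon optimal; they are least favourable under Kullback–Leibler risk. Bernardo (1979) built his reference priors on this idea, and Clarke and Barron (1994) showed that Jeffreys' prior $w^*$ is asymptotically optimal in regular iid experiments. Scholl (1998, Theorem 5) then proved that the exactly optimal priors $\varphi_n$ converge weakly to $w^*$. His theorem gives no rate.

Finer results concern mostly special families. For the normal location family on an interval, $\varphi_n$ is discrete (Smith, 1971), and the bound of McKellips (2004) locates the capacity within $O(n^{-1/2})$. Zhang (1994) showed that the optimal mixture density becomes flat away from the endpoints. Firdaus, Barletta and Dytso (2026) and Li (2026) made this flatness exponential, in their work on the number of atoms predicted by Abbott and Machta (2019). For that one family, their interior estimates are finer than ours. Favano et al. (2026) compare the optimal mixture with the Jeffreys mixture for the Binomial family.

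For general families, Yang and Combes (2025) extend the first order theory to cost constraints. The boundary is known to need special care: Xie and Barron (1997) and Takeuchi and Barron (2024) modify Jeffreys' prior there to obtain asymptotically minimax procedures. The surface area also occurs in Mourtada's (2023) analysis of minimax regret for convex normal location families. We have not found in this literature the limit of $\sqrt n(\varphi_n-w^*)$, or a rate for general families.

We show, in every dimension, that
$$\sqrt n\,(\varphi_n-w^*)\longrightarrow \frac{\kappa}{V}\,(\sigma-S\,w^*)$$
uniformly over functions with Lipschitz constant one, and on regular sets. Here $V$ is the Fisher volume of the parameter set and $S$ is the Fisher area of its boundary. Our assumptions are stronger than Scholl's: we need a Lipschitz boundary, three derivatives and six moments (Conditions 1). Some assumption on the parameter set is unavoidable, since otherwise the convergence can be arbitrarily slow.

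Section 2 contains two inequalities for optimal priors. Section 3 treats the simpler case of a normal experiment on a half-line, which defines $\kappa$. The main theorem is stated and proved in Section 4. Section 5 describes the boundary layer, and Section 6 discusses consequences and limitations.

## 2. INFORMATION THEORETIC PRELIMINARIES

Let $\Theta\subset\mathbb R^d$ be compact and let $U\supset\Theta$ be open. Let $(P_\theta)_{\theta\in U}$ have positive $\mu$-densities $f_\theta$, and put $\ell_\theta=\log f_\theta$. Assume $|\ell_\theta-\ell_{\theta'}|\le M$ for a function $M$ with $\sup_\theta E_\theta M<\infty$.

For a finite measure $\rho$ on $U$, write $|\rho|$ for its mass, $\rho(h)=\int h\,d\rho$, and $p_\rho=\int f^n_\theta\,\rho(d\theta)$. With $\mathbb K$ the Kullback–Leibler distance, the information rate and the capacity are
$$\mathcal I_n(\varphi)=\int\mathbb K(P^n_\theta,P^n_\varphi)\,\varphi(d\theta),\qquad \mathcal C_n=\sup_{\varphi\in\mathrm{Prob}\,\Theta}\mathcal I_n(\varphi).$$
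A maximizer $\varphi_n$ is called optimal. It satisfies $\mathbb K(P_\theta^n,P^n_{\varphi_n})\le\mathcal C_n$ on $\Theta$, with equality $\varphi_n$-almost everywhere (Kemperman, 1974; Scholl, 1998, Theorem 2).

**Definition 1:** *With $d_n=\frac d2\log\frac n{2\pi e}$, put*
$$\nu_n=e^{\mathcal C_n-d_n}\varphi_n,\qquad g_\rho(\theta)=\exp\Big(d_n+E_\theta\log\frac{p_\rho}{f_\theta^n}\Big).$$

The optimality condition now says that $g_{\nu_n}\ge1$ on $\Theta$, with equality $\nu_n$-almost everywhere.

**Lemma 1:** *Let $\rho\neq0$ be a finite measure on $U$. Then*
$$\nu_n(g_\rho)\le|\rho|. \tag{1}$$
*If $\rho$ is carried by $\Theta$, then also*
$$\rho(1-\log g_\rho)+\int\big(\sqrt{p_\rho}-\sqrt{p_{\nu_n}}\big)^2d\mu^n\le|\nu_n|. \tag{2}$$

**Proof:** By Jensen's inequality, $g_\rho(\theta)/g_{\nu_n}(\theta)\le E_\theta(p_\rho/p_{\nu_n})$. Integration against $\nu_n$ gives (1). Next,
$$\int p_\rho\log\frac{p_\rho}{p_{\nu_n}}\,d\mu^n=\rho(\log g_\rho-\log g_{\nu_n})\le\rho(\log g_\rho).$$
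Now (2) follows from $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. ■

Inequalities of this kind underlie the algorithm of Arimoto (1972) and Blahut (1972). We use (1) for the purpose served by Scholl's comparison of an experiment with its sub-experiments. Weights will replace his subsets, which avoids creating new boundaries.

## 3. THE NORMAL EXPERIMENT ON A HALF-LINE

Let $G$ be the standard normal density and $Z$ a standard normal variable, in whichever dimension is needed. Let $1_+$ be the indicator of $[0,\infty)$. For a density or measure $m$ on $\mathbb R$, put
$$\gamma_m=\exp\big(G*\log(G*m)\big).$$
Geometric means are superadditive, so $\gamma_{m+m'}\ge\gamma_m+\gamma_{m'}$. Jensen's inequality gives
$$\exp(G*G*\log m)\le\gamma_m\le G*G*m, \tag{3}$$
where the left inequality refers to positive densities.

**Definition 2:** *A* **profile** *is a function $m\ge0$ on $\mathbb R$, continuous except possibly at $0$, with $|m(t)-1_+(t)|\le Ce^{-c|t|}$ for some $C,c>0$. It is* **inner** *if it vanishes on $(-\infty,0)$. Put*
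$$\mathcal A(m)=\int(m-1_+),\qquad \mathcal B(m)=\mathcal A(m)-\int m\log\gamma_m,\qquad \kappa=\sup_{m\text{ inner}}\mathcal B(m).$$

By Fubini's theorem, $\int m\log\gamma_m=\int p\log p$ with $p=G*m$.

**Theorem 1:**

1. *With $\Phi$ the normal distribution function, $0<-\int\Phi\log\Phi\le\kappa\le\sqrt{\pi e/2}$.*
2. *For every $\eta>0$ there is a profile $m$ with $\gamma_m\ge1$ on $[0,\infty)$ and $\mathcal A(m)\le\kappa+\eta$.*

**Proof:** (1) The lower bound is $\mathcal B(1_+)$. For the upper bound we use McKellips' comparison function: $q(t)=1$ for $t\ge0$ and $q(t)=e^{(1-t^2)/2}$ for $t<0$. For $t\ge0$,
$$G*\log q\,(t)=\tfrac t2\big(G(t)-t\Phi(-t)\big)\ge0.$$
Since $p-p\log p\le q-p\log q$, every inner profile has $\mathcal B(m)\le\int(q-1_+)=\sqrt{\pi e/2}$.

(2) We join an optimizer on a long interval to Lebesgue measure. Let $R$ be large and put
$$L=2R^3,\qquad a(t)=\big(1+e^{(t-R^3)/R^2}\big)^{-1},\qquad b=1-a,\qquad h(t)=e^{-|t-R^3|/R^2}.$$
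The second derivatives of $b$, $\log a$ and $\log b$ are at most $R^{-4}h$ in absolute value. Also $h(t+y)\le e^{|y|}h(t)$. Constants in this proof are absolute.

Maximize
$$|\pi|-\int(G*\pi)\log(G*\pi)+\pi(\log a)$$
over finite measures $\pi$ on $[0,L]$. For $\pi=c\varphi$ with $\varphi$ a probability measure, this equals $c(1+\mathcal H(\varphi)-\log c)$, where $\mathcal H(\varphi)$ is the entropy of $G*\varphi$ plus $\varphi(\log a)$. As $\mathcal H$ is weakly continuous, a maximizer $\pi$ exists. Its mass is $e^{\max\mathcal H}\le\sqrt{2\pi e(1+L^2)}\le CR^3$.

Adding a small point mass shows that $\gamma_\pi\ge a$ on $[0,L]$. Rescaling shows that $\pi(\log(\gamma_\pi/a))=0$. Since $\gamma_\pi(t)$ is jointly continuous in $t$ and $\pi$, weak approximation gives a continuous density $m_0$, supported in $[0,L]$ and of the same mass, with
$$\gamma_{m_0}\ge a-R^{-4}e^{-R}\ \text{ on }[0,L],\qquad\int m_0\log(\gamma_{m_0}/a)\le1/R.$$

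On $[0,L]$ we have $h\ge e^{-R}$, and for $t>L$ we have $a\le h\le e^{-R/2}h^{1/2}$. Hence $\gamma_{m_0}\ge a-CR^{-4}h^{1/2}$ on $[0,\infty)$. By (3) and Taylor's formula, $\gamma_b\ge b-CR^{-4}h$ and $\gamma_{h^{1/2}}\ge c\,h^{1/2}$. Superadditivity now shows that, for a large absolute constant $K$, the profile
$$m=m_0+b+KR^{-4}h^{1/2}$$
satisfies $\gamma_m\ge1$ on $[0,\infty)$.

Compare $m$ with the inner profile $m'=m_0+b1_+$. Clearly $\mathcal A(m)-\mathcal A(m')=O(R^{-2})$. Put $p_0=G*m_0$ and $p_1=G*(b1_+)$. By the log-sum inequality,
$$\int m'\log\gamma_{m'}\le\int p_0\log\frac{p_0}a+\int p_1\log\frac{p_1}b.$$
The first integral on the right equals $\int m_0(\log\gamma_{m_0}-G*\log a)$, which is at most $1/R+R^{-4}\int m_0=O(1/R)$. The second integrand is at most $(G*b/b)\,|G*b-b|\le CR^{-4}h$, whose integral is $O(R^{-2})$. Therefore $\kappa\ge\mathcal B(m')\ge\mathcal A(m)-O(1/R)$. ■

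This suggests how to proceed. At scale $n^{-1/2}$, a smooth experiment near a typical boundary point looks like a normal experiment on a half-space. Inner profiles will serve in (2), and the profiles of Theorem 1 will serve in (1). Both cost $\kappa n^{-1/2}$ per unit of boundary area.

## 4. THE RATE OF CONVERGENCE TO JEFFREYS' PRIOR

**Conditions 1:**

1. *$\Theta$ is the closure of a non-empty bounded open set with Lipschitz boundary: near each boundary point it is, after a rotation, the region above the graph of a Lipschitz function. For $d=1$ it is a finite union of non-degenerate intervals.*
2. *The map $\theta\mapsto\ell_\theta(x)$ is $C^3$ on $U$. The differences $\ell_\theta-\ell_{\theta'}$ and all partial derivatives of orders $1,2,3$ are bounded in absolute value by a function $M(x)$ with $\sup_{\theta\in U}E_\theta M^6<\infty$.*
3. *On $U$, the parametrization is one-to-one and the Fisher information $I(\theta)$ is positive definite.*

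**Example 1:** *The conditions hold for a minimal exponential family whenever $\Theta$ is a compact Lipschitz domain, such as a box or a ball, in the interior of the natural parameter space. They also hold for the Cauchy location-scale family on such domains.*

Put $j=\sqrt{\det I}$ and $v=j\,d\theta$ on $\Theta$. Let $e_z$ be the inner unit normal at $z\in\partial\Theta$. The surface measure of the Fisher metric is
$$\sigma(dz)=j(z)\,\big(e_z^\top I(z)^{-1}e_z\big)^{1/2}\,\mathcal H^{d-1}(dz),$$
with $\mathcal H^{d-1}$ Hausdorff measure. For $d=1$ it counts the endpoints. Write $V=|v|$ and $S=|\sigma|$, so that $w^*=v/V$, and define
$$w_n=\frac{v+\kappa n^{-1/2}\sigma}{V+\kappa n^{-1/2}S}.$$
The Wasserstein distance $W_1(\varphi,\varphi')$ is the supremum of $|\varphi(h)-\varphi'(h)|$ over all $h$ with Lipschitz constant one.

**Theorem 2:** *Assume Conditions 1, and let $\varphi_n$ be any optimal prior for $n$ observations.*

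1. *$W_1(\varphi_n,w_n)=o(n^{-1/2})$. In particular,*
$$\sqrt n\,W_1(\varphi_n,w^*)\longrightarrow\frac{\kappa S}{V}\,W_1(\sigma/S,w^*)>0.$$
2. *Let $A\subset\mathbb R^d$ be a bounded Borel set with $\sigma(\partial A)=0$, and suppose that the $\delta$-neighbourhood of $\partial A$ has volume $O(\delta)$ as $\delta\to0$. Then*
$$\sqrt n\,\big(\varphi_n(A)-w^*(A)\big)\longrightarrow\frac\kappa V\big(\sigma(A)-S\,w^*(A)\big).$$
3. *For large $n$, the supremum of $|\varphi_n(A)-w^*(A)|$ over convex Borel sets $A$ lies between two positive multiples of $n^{-1/2}$.*
4. *$\mathcal C_n=d_n+\log V+\dfrac{\kappa S}{V\sqrt n}+o(n^{-1/2})$.*

The proof needs some preparation. We write $\varepsilon=n^{-1/2}$ and take $n$ large. Constants $C,c>0$ do not depend on $n$ or $\theta$. Fix a closed neighbourhood $\Theta'=\{\theta:\operatorname{dist}(\theta,\Theta)\le\delta_0\}$ inside $U$.

By Scheffé's lemma, $P_\theta$ is continuous in variation. By uniform integrability, expectations of polynomials of degree at most three in the derivatives of $\ell_\theta$ are continuous in $\theta$. Fubini's theorem then gives $E_\theta\nabla\ell_\theta=0$, $E_\theta\nabla^2\ell_\theta=-I(\theta)$ and $I\in C^1$. Optimal priors exist, because
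$$\mathcal I_n(\varphi)=\int\mathbb K(P^n_\theta,P^n_{\theta_0})\,\varphi(d\theta)-\mathbb K(P^n_\varphi,P^n_{\theta_0})$$
is weakly upper semicontinuous. On $\Theta'$ we have
$$\mathbb K(P_\theta,P_{\theta'})\le C|\theta-\theta'|^2,\qquad\int\sqrt{f_\theta f_{\theta'}}\,d\mu\le e^{-c|\theta-\theta'|^2}. \tag{4}$$
The first bound follows from Taylor's formula. The second follows from Fatou's lemma and $I>0$ near the diagonal, and from compactness and injectivity elsewhere.

Extend $I$ from $\Theta'$ to a bounded, Lipschitz, uniformly positive definite matrix function on $\mathbb R^d$. Define the signed depth
$$r(\theta)=\pm\min_{z\in\partial\Theta}\big((\theta-z)^\top I(\theta)(\theta-z)\big)^{1/2},\qquad s=r/\varepsilon,$$
with the plus sign on $\Theta$. Then $|r|$ is comparable to the distance from $\partial\Theta$.

Call $z\in\partial\Theta$ *regular* if the boundary is differentiable at $z$. By Rademacher's theorem, $\sigma$-almost every $z$ is regular. At such a point,
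$$s(z+\varepsilon y_n)\to N_z\cdot y\quad\text{if }y_n\to y,\qquad N_z=e_z\big/\big(e_z^\top I(z)^{-1}e_z\big)^{1/2}. \tag{5}$$
Note that $I(z)^{-1/2}N_z$ is a unit vector.

**Lemma 2:**

1. *Let $|H_n|\le C(1+|s|)^{-3/2}$ on $\Theta'$. Then $\int_{\Theta'}H_nj\,d\theta=O(\varepsilon)$. Suppose in addition that $H_n(z+\varepsilon y)-c_n(z)H(N_z\cdot y)\to0$ for $\sigma$-almost all $z$ and all $y$ with $N_z\cdot y\ne0$, where the $c_n$ are uniformly bounded and $H\in L^1(\mathbb R)$. Then*
$$\int_{\Theta'}H_nj\,d\theta=\varepsilon\,\sigma(c_n)\int H+o(\varepsilon).$$
2. *For $H\ge0$ on $\Theta$, let $H^*(\theta)$ be its supremum over $\Theta\cap B(\theta,\varepsilon)$, or zero if this set is empty. Then $\nu_n(H)\le C\int_{\Theta'}H^*\,d\theta$.*
3. *If $0\le H_n\le C(1+s)^{-3/2}$ on $\Theta$, then $\nu_n(H_n)=O(\varepsilon)$. This improves to $o(\varepsilon)$ if, for $\sigma$-almost all $z$, $H_n(\theta_n)\to0$ whenever $\theta_n\in\Theta$ and $\theta_n-z=O(\varepsilon)$.*

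**Proof:** (1) Points at a fixed positive distance from $\partial\Theta$ contribute $O(\varepsilon^{3/2})$. By a partition of unity we may work in one chart, with vertical direction $e$. Write $\theta=z+\varepsilon te$, where $z$ is the boundary point above $z'\in\mathbb R^{d-1}$. Then $d\theta=\varepsilon\,dz'\,dt$, and $|s(\theta)|\ge c|t|$ by the Lipschitz property. Also $N_z\cdot e\ge c$ and $j(z)\,dz'/(N_z\cdot e)=\sigma(dz)$. Dominated convergence gives the claim.

(2) Apply (1) of Lemma 1 to the point mass at $\theta$. By (4),
$$\nu_n(B(\theta,\varepsilon))\le C\varepsilon^d. \tag{6}$$
Now integrate $H(\theta')\le C\varepsilon^{-d}\int_{B(\theta',\varepsilon)}H^*\,d\theta$ against $\nu_n(d\theta')$.

(3) Apply the first part to $H_n^*$. ■

For a profile $m$, or for $m\equiv1$, let $\rho_m=m(s)\,j\,d\theta$ on $\Theta'$. Given $\theta\in\Theta$, draw the data from $P^n_\theta$ and then draw $\theta'$ from the posterior for $\rho_m$. Let $Q_\theta$ be the law of $I(\theta)^{1/2}(\theta'-\theta)/\varepsilon$, and put
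$$\delta_n(\theta)=\int(1+|y|)^{3/2}\,\big|Q_\theta-\mathcal N(0,2\,\mathrm{Id})\big|(dy).$$
The next lemma refines the Laplace approximation of Clarke and Barron (1990). Its constants may depend on $m$.

**Lemma 3:** *Let $\rho=\rho_m$.*

1. *$|\log g_\rho|\le C(1+s)^{-2}+o(\varepsilon)$, uniformly on $\Theta$.*
2. *If $z$ is regular, $\theta_n=z+\varepsilon y_n\in\Theta$ and $y_n\to y_0$, then $g_\rho(\theta_n)\to\gamma_m(N_z\cdot y_0)$.*
3. *$\delta_n\le C$, and $\lim_{L\to\infty}\limsup_n\sup_{s\ge L}\delta_n=0$. For $m\equiv1$, $\delta_n\to0$ uniformly on $\Theta$.*

**Proof:** Fix $\theta\in\Theta$ and put $\Gamma=I(\theta)^{-1/2}$, $\theta_y=\theta+\varepsilon\Gamma y$ and $k(y)=m(s(\theta_y))$. Define
$$\Lambda(y)=\sum_{i=1}^n(\ell_{\theta_y}-\ell_\theta)(X_i),\qquad D(k)=(2\pi)^{-d/2}\int_{\theta_y\in\Theta'}k(y)\,e^{\Lambda(y)}\frac{j(\theta_y)}{j(\theta)}\,dy.$$
A change of variables gives $\log g_\rho(\theta)=E\log D(k)-d/2$. Further, let
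$$\Delta=\varepsilon\sum_i\Gamma\nabla\ell_\theta(X_i),\qquad H=\varepsilon\sum_i\big(\Gamma\nabla^2\ell_\theta(X_i)\Gamma+\mathrm{Id}\big),\qquad \bar M=\frac1n\sum_iM(X_i),$$
and $Y=1+|\Delta|+|H|+\bar M$. The Marcinkiewicz–Zygmund inequality gives $EY^6\le C$. By Lyapunov's theorem, $\Delta$ is asymptotically standard normal along any sequence of parameters.

*Crude bounds.* On bounded sets of $y$ we have $|\Lambda(y)|\le CY$. By the interior cone property of $\Theta$, we have $k\ge1/2$ on some unit ball at bounded distance from the origin. Hence
$$D(k)\ge e^{-CY},\qquad\int k(y)\,e^{\Delta\cdot y-|y|^2/2}dy\ge e^{-CY}. \tag{7}$$
Also $ED(k)\le Cn^{d/2}$, since $Ee^{\Lambda}=1$. With Markov's inequality, this shows that $\log D(k)$ has $L^6$ norm at most $C\log n$.

*A good event.* Put $\lambda=n^{1/7}$. Let $\mathcal G$ be the event that $Y\le\lambda/4$, that $\bar M\le1+\sup_\theta E_\theta M$, and that $\Lambda(y)\le-c_1\lambda^2$ whenever $|y|\ge\lambda$ and $\theta_y\in\Theta'$. For small $c_1$,
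$$P(\mathcal G^c)\le Cn^{-6/7}.$$
For the first two requirements, use Markov's and Chebyshev's inequalities. For the third, (4) gives $Ee^{\Lambda(y)/2}\le e^{-c|y|^2}$. Apply Markov's inequality on a $1/n$-net, which has polynomially many points, and use $|\nabla\Lambda|\le C\sqrt n\,\bar M$ between them. Hölder's inequality now yields
$$E\big[\,|\log D(k)|+Y^2+\varepsilon Y^3;\ \mathcal G^c\big]=o(\varepsilon). \tag{8}$$

*Expansion.* For $|y|\le\lambda$, Taylor's formula gives
$$\Lambda(y)+\log\frac{j(\theta_y)}{j(\theta)}=\Delta\cdot y-\tfrac12|y|^2+\varepsilon\Psi(y)+O\big(\varepsilon\omega(1+|y|^3)\big).$$
Here $\Psi(y)$ is $\frac12y^\top Hy$ plus a non-random odd polynomial of degree at most three with bounded coefficients, and
$$\omega=\sup_{|y|\le\lambda}\Big|\frac1n\sum_i\nabla^3\ell_{\theta_y}(X_i)-E_\theta\nabla^3\ell_\theta\Big|+o(1).$$
On $\mathcal G$, $\omega$ is bounded. Moreover $E\omega^2\to0$ uniformly in $\theta$. Indeed, the centred average at $y=0$ has variance $O(1/n)$. Along any convergent sequence $\theta_n$, the oscillation of $\nabla^3\ell(x)$ over $B(\theta_n,C\varepsilon\lambda)$ tends to zero for each $x$ and is at most $CM(x)$. Its second moment under $P_{\theta_n}$ therefore tends to zero, by continuity in variation and uniform integrability.

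On $\mathcal G$, the last two terms of the expansion are $O(\varepsilon\lambda^3)=o(1)$. The region $|y|>\lambda$ contributes $O(e^{-c\lambda^2})$, both to $D(k)$ and to its normal approximation. By (7), this is smaller than any power of $1/n$ relative to the main term. Thus, on $\mathcal G$,
$$D(k)=(1+o(1))\,e^{|\Delta|^2/2}\int k(y)G(y-\Delta)\,dy. \tag{9}$$
Likewise, the posterior density of $y$ is $(1+o(1))\Pi(y)$ on $|y|\le\lambda$, where $\Pi$ is the probability density proportional to $k\,G(\cdot-\Delta)$. The remaining posterior mass is smaller than any power of $1/n$.

*Part 1.* For $k\equiv1$, expand the exponential one step further. With $\bar\Psi=\int\Psi(y)G(y-\Delta)\,dy$, we get on $\mathcal G$
$$\log D(1)=\tfrac12|\Delta|^2+\varepsilon\bar\Psi+O(\varepsilon\omega Y^3+\varepsilon^2Y^6).$$
Now $E|\Delta|^2=d$. The polynomial $\bar\Psi$ consists of monomials of degrees one and three in the centred normalized sums $\Delta$ and $H$, so $E\bar\Psi=O(\varepsilon)$. By (8) and the Cauchy–Schwarz inequality, $E\log D(1)=d/2+o(\varepsilon)$.

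For general $k$, the ratio $D(k)/D(1)$ is the posterior mean of $k$ under $\rho_1$. On $\mathcal G$ its logarithm lies between $-CY^2$ and $C$, which settles the case of bounded $s$. For large $s$ we have $k=1+O(e^{-cs})$ on a ball $|y|\le c's$. On $\mathcal G\cap\{Y\le c's/2\}$, the posterior gives mass $O(e^{-s}+n^{-1})$ to the complement of this ball. The rest of $\mathcal G$ contributes at most $CE[Y^2;Y>c's/2]\le Cs^{-4}$. With (8), this proves part 1.

*Part 2.* By (5), $k(y)$ converges boundedly and almost everywhere to $m(N_z\cdot y_0+N_z\cdot I(z)^{-1/2}y)$. So the integral in (9) converges in distribution to $G*m(N_z\cdot y_0+Z)$. Its logarithm is bounded by $CY^2$ in absolute value and is therefore uniformly integrable. Part 2 follows from (8) and (9).

*Part 3.* As $|y|\le C\sqrt n$ under the posterior, $\mathcal G^c$ contributes $O(n^{3/4-6/7})=o(1)$ to $\delta_n$. By (7), $\Pi(y)\le Ce^{-|y|^2/8}$ for $|y|\ge CY$. Hence $\int|y|^2\Pi\le CY^2$, which gives boundedness and uniform integrability of the weight $(1+|y|)^{3/2}$. Along a sequence with $s\to\infty$, or if $m\equiv1$, we have $k\to1$ pointwise. Then $E\int|\Pi-G(\cdot-\Delta)|\to0$. Finally, $EG(\cdot-\Delta)$ converges pointwise to the density of $\mathcal N(0,2\,\mathrm{Id})$, and so in $L^1$. ■

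We next introduce the test functions. For a bounded Borel function $h$ on $\mathbb R^d$, let $\operatorname{osc}(h,\theta,\delta)$ be its oscillation on the open ball $B(\theta,\delta)$. Put
$$\Omega_h(\theta)=\sup_{t\ge1}t^{-3/2}\operatorname{osc}(h,\theta,t\varepsilon),\qquad Th(\theta)=E\,h\big(\theta+\sqrt2\,\varepsilon I(\theta)^{-1/2}Z\big).$$
Both $|h(\theta+\varepsilon y)-h(\theta)|$ and $\Omega_h(\theta+\varepsilon y)$ are at most $(1+|y|)^{3/2}\Omega_h(\theta)$.

Call a uniformly bounded sequence $h=h_n$ *tame* if $\int_{\Theta'}\Omega_h\,d\theta=O(\varepsilon)$ and $\Omega_h(z)\to0$ for $\sigma$-almost all $z$. For tame $h$, fixed $L$ and a profile $m$, Lemma 2 gives
$$\nu_n(\Omega_h)=O(\varepsilon),\qquad(\nu_n+v)\big(\Omega_h1_{\{s\le L\}}\big)=o(\varepsilon), \tag{10}$$
$$\rho_m(h)=v(h)+\varepsilon\mathcal A(m)\sigma(h)+o(\varepsilon). \tag{11}$$
Write $v_n=v+\kappa\varepsilon\sigma$.

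**Lemma 4:** *We have $|\nu_n|=V+\kappa S\varepsilon+o(\varepsilon)$. For every tame sequence $u$,*
$$\nu_n(Tu)=v_n(u)+o(\varepsilon).$$

**Proof:** For an inner profile $m$, Lemmas 2 and 3 give
$$\rho_m(1-\log g_{\rho_m})=V+\varepsilon S\mathcal B(m)+o(\varepsilon). \tag{12}$$
So (2) implies $|\nu_n|\ge V+\kappa S\varepsilon-o(\varepsilon)$.

Now let $m$ be as in Theorem 1, part 2, and put $\rho=\rho_m$. Lemma 3, parts 1 and 2, and Lemma 2, part 3, give $\nu_n((1-g_\rho)_+)=o(\varepsilon)$.

Let $F$ be tame with values in $[\frac12,\frac32]$. The ratio $p_{F\rho}/p_\rho$ is the posterior mean of $F$. Jensen's inequality therefore gives
$$g_{F\rho}(\theta)\ge g_\rho(\theta)\exp\int\log F\big(\theta+\varepsilon I(\theta)^{-1/2}y\big)\,Q_\theta(dy).$$
The integral differs from $T\log F(\theta)$ by at most $C\delta_n\Omega_F$. Hence
$$g_{F\rho}\ge e^{T\log F}-\tfrac32(1-g_\rho)_+-C\delta_n\Omega_F.$$
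Splitting at $s=L$ and using (10) and Lemma 3, part 3, we get $\nu_n(\delta_n\Omega_F)=o(\varepsilon)$. We now apply (1) to $F\rho$, use (11), and let $\eta\to0$. The result is
$$\nu_n\big(e^{T\log F}\big)\le v_n(F)+o(\varepsilon). \tag{13}$$
The choice $F=1$ completes the proof of the first assertion.

For the second, take $F=1+\tau u$ with $|\tau|$ small and fixed. Use $e^x\ge1+x$, and $\log x\ge x-1-C(x-1)^2$ for $x\ge1/3$, with the ratio $F/F(\theta)$. Since $u$ is bounded, this gives
$$e^{T\log F}\ge1+\tau Tu-C\tau^2\Omega_u.$$
By (13), (10) and the first assertion,
$$\tau\big(\nu_n(Tu)-v_n(u)\big)\le C\tau^2\varepsilon+o(\varepsilon).$$
Divide by $|\tau|\varepsilon$, let $n\to\infty$, and then let $\tau\to0$ from either side. ■

It remains to remove the smoothing $T$. We deconvolve with a band-limited kernel, a standard device which Firdaus et al. (2026) also use for the normal family.

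**Lemma 5:** *Let $h=h_n$ be uniformly bounded Borel functions such that*

1. *$\int_{\Theta'}\operatorname{osc}(h_n,\theta,\delta)\,d\theta\le C\delta$ for all $n$ and all $\delta>0$;*
2. *$\operatorname{osc}(h_n,z,L\varepsilon)\to0$ for every $L$ and $\sigma$-almost all $z$.*

*Then $\nu_n(h_n)=v_n(h_n)+o(\varepsilon)$, and hence $\varphi_n(h_n)=w_n(h_n)+o(\varepsilon)$.*

**Proof:** The sequence is tame, because $\Omega_h(\theta)\le\sum_{i\ge0}2^{-3i/2}\operatorname{osc}(h,\theta,2^{i+1}\varepsilon)$. Fix $\eta\in(0,1)$; constants that depend on it are written $C_\eta$. Let $h^+(\theta)$ be the supremum of $h$ on $B(\theta,\eta\varepsilon)$. Then $\Omega_{h^+}\le C\Omega_h$ and $0\le v(h^+-h)\le C\eta\varepsilon$.

Choose an even Schwartz probability density $q$ whose Fourier transform has compact support, and put $q_\eta(y)=\eta^{-2d}q(y/\eta^2)$. Let $k_\theta$ have Fourier transform $\hat q_\eta(\xi)\exp(\xi^\top I(\theta)^{-1}\xi)$. This kernel is real and even, has integral one, and satisfies
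$$\mathcal N(0,2I(\theta)^{-1})*k_\theta=q_\eta.$$
There is a rapidly decreasing function $k^*$, depending on $\eta$, with $|k_\theta|\le k^*$ and $|k_\theta-k_{\theta'}|\le|\theta-\theta'|\,k^*$. Define
$$u(\theta)=\int h^+(\theta+\varepsilon y)\,k_\theta(y)\,dy.$$
Then $u$ is bounded, $\Omega_u\le C_\eta(\Omega_h+\varepsilon)$ and $|u-h|\le C_\eta\Omega_h$. So $u$ is tame and $\sigma(u-h)\to0$.

In the double integral $Tu(\theta)$, freeze the kernel at $k_\theta$. All kernels have integral one, so the error is at most $C_\eta\varepsilon\Omega_h(\theta)$. What remains is $\int h^+(\theta+\varepsilon y)q_\eta(y)\,dy$. For $|y|<\eta$ we have $h^+(\theta+\varepsilon y)\ge h(\theta)$, while $\int_{|y|\ge\eta}(1+|y|)^{3/2}q_\eta\le C\eta$. Therefore $Tu\ge h-(C\eta+C_\eta\varepsilon)\Omega_h$. By (10) and Lemma 4,
$$\nu_n(h)\le v_n(u)+C\eta\varepsilon+o(\varepsilon). \tag{14}$$

To compare $v(u)$ with $v(h^+)$, put $c_y(\theta)=1_\Theta(\theta)j(\theta)k_\theta(y)$. This is even in $y$, so
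$$v(u-h^+)=\frac12\iint\big(h^+(\theta+\varepsilon y)-h^+(\theta)\big)\big(c_y(\theta)-c_y(\theta+\varepsilon y)\big)\,d\theta\,dy.$$
The inner integral is bounded by $C\varepsilon(1+|y|)^{3/2}k^*(y)$. For fixed $y$ it is $o(\varepsilon)$. Indeed, the points with both $\theta$ and $\theta+\varepsilon y$ in $\Theta$ contribute $O(\varepsilon^2)$. If only one of the two lies in $\Theta$, it is within $\varepsilon|y|$ of the boundary, and (10) applies. Dominated convergence gives $v(u-h^+)=o(\varepsilon)$.

Thus (14) becomes $\nu_n(h)\le v_n(h)+C\eta\varepsilon+o(\varepsilon)$. Let $\eta\to0$, and apply the same argument to $-h$. Division by $|\nu_n|=|v_n|+o(\varepsilon)$ gives the last assertion. ■

**Proof of Theorem 2:** Part 4 is the first assertion of Lemma 4, since $|\nu_n|=e^{\mathcal C_n-d_n}$.

For part 1, choose $h_n$ attaining the supremum in $W_1(\varphi_n,w_n)$. After subtracting constants, extend these functions to uniformly bounded functions on $\mathbb R^d$ with Lipschitz constant one. Lemma 5 gives $W_1(\varphi_n,w_n)=o(\varepsilon)$. The limit follows from
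$$w_n-w^*=\frac{\kappa S\varepsilon}{V+\kappa S\varepsilon}\,\big(\sigma/S-w^*\big).$$
It is positive because $\sigma$ and $w^*$ are mutually singular. Part 2 is Lemma 5 with $h_n=1_A$.

The lower bound in part 3 follows from part 2, applied to a ball in the interior of $\Theta$. For the upper bound, take any convex Borel sets $A_n$ and any $L_n\to\infty$ with $L_n\varepsilon\to0$. Put
$$\chi_n(\theta)=\min\Big\{1,\Big(\frac{\operatorname{dist}(\theta,\Theta^c)}{L_n\varepsilon}-1\Big)_+\Big\}.$$
Its oscillation at radius $\delta$ is at most $\min\{1,2\delta/(L_n\varepsilon)\}$, and vanishes outside a subset of $\Theta'$ of volume $C(L_n\varepsilon+\delta)$. The $\delta$-neighbourhood of the boundary of a convex set meets $\Theta'$ in volume at most $C\delta$, uniformly over convex sets. Hence Lemma 5 applies to $\chi_n1_{A_n}$.

By (6), $(\varphi_n+w^*)(1-\chi_n)=O(L_n\varepsilon)$. So $|\varphi_n(A_n)-w^*(A_n)|=O(L_n\varepsilon)$. As $L_n$ may diverge arbitrarily slowly, the difference is $O(\varepsilon)$. ■

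## 5. THE BOUNDARY LAYER

Theorem 2 places an excess mass at the boundary. We now resolve it at scale $n^{-1/2}$.

**Theorem 3:** *There is a measure $m_\infty$ on $[0,\infty)$, independent of the experiment and of $d$, with the following properties.*

1. *Under Conditions 1, for continuous $h$ on $\Theta$ and continuous, compactly supported $\psi$,*
$$\sqrt n\int h(\theta)\,\psi\big(\sqrt n\,r(\theta)\big)\,\varphi_n(d\theta)\longrightarrow\frac{\sigma(h)\,m_\infty(\psi)}V.$$
2. *$m_\infty$ consists of atoms at points $0=t_0<t_1<\cdots$ tending to infinity, and $m_\infty([0,t])-t\to\kappa$ as $t\to\infty$.*

**Proof:** (1) Choose inner profiles $m_i$ with $\eta_i=\kappa-\mathcal B(m_i)\to0$, and write $p_i=p_{\rho_{m_i}}$. By (2), (12) and Lemma 4,
$$\int\big(\sqrt{p_i}-\sqrt{p_{\nu_n}}\big)^2d\mu^n\le(S\eta_i+o(1))\,\varepsilon. \tag{15}$$

Suppose first that $\psi$ is a Schwartz function with compactly supported Fourier transform. Then $\psi=G*G*\tilde\psi$ for a Schwartz function $\tilde\psi$. Extend $h$ to a bounded continuous function. Let the statistic $\Xi$ be the posterior mean of $h\,\tilde\psi(s)$ under the measure $j\,d\theta$ on $\Theta'$. It is bounded.

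We have $1+s(\theta)\le C(1+|s(\theta+\varepsilon y)|)(1+|y|)$. Lemma 3, part 3, with $m\equiv1$ therefore gives $E_\theta|\Xi|\le C(1+s)^{-3/2}$. Together with (5), it also gives $E_{\theta_n}\Xi\to h(z)\psi(N_z\cdot y)$ for regular $z$ and $\theta_n=z+\varepsilon y_n\in\Theta$ with $y_n\to y$. By Lemma 2,
$$\int\Xi\,p_{\nu_n}=\nu_n(h\psi(s))+o(\varepsilon),\qquad\int\Xi\,p_i=\varepsilon\,\sigma(h)\!\int\psi m_i+o(\varepsilon),\qquad\int\Xi^2p_{\nu_n}\le C\varepsilon.$$
Now use $|p-p'|\le2\sqrt p\,|\sqrt p-\sqrt{p'}|+(\sqrt p-\sqrt{p'})^2$, the Cauchy–Schwarz inequality and (15). We obtain
$$\limsup_n\Big|\varepsilon^{-1}\nu_n(h\psi(s))-\sigma(h)\int\psi m_i\Big|\le C(\sqrt{\eta_i}+\eta_i),$$
with $C$ independent of $i$.

Taking $h=1$ shows that $\int\psi m_i$ converges. Its limit $m_\infty(\psi)$ does not involve the experiment, and $\varepsilon^{-1}\nu_n(h\psi(s))\to\sigma(h)m_\infty(\psi)$.

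By Lemma 2, $\varepsilon^{-1}\nu_n((1+s)^{-3/2})\le C$. Every continuous compactly supported function can be approximated by the above $\psi$ in the norm $\sup(1+|t|)^{3/2}|\psi(t)|$. So the convergence extends to these functions, and the limit is a positive Radon measure on $[0,\infty)$. Since $|\nu_n|\to V$, part 1 follows.

(2) We may examine $m_\infty$ in the family $\mathcal N(\theta,1)$ with $\Theta=[0,1]$. Let $\pi_n$ be the image of $\sqrt n\,\nu_n$ under $\theta\mapsto\sqrt n\,\theta$. Direct calculation gives $g_{\nu_n}(\theta)=\gamma_{\pi_n}(\sqrt n\,\theta)$. Thus $\gamma_{\pi_n}\ge1$ on $[0,\sqrt n]$, with equality on the support of $\pi_n$.

By part 1, $\pi_n\to m_\infty$ vaguely, and by (6) the masses of unit intervals are uniformly bounded. Hence (3) gives $G*G*m_\infty\ge1$ on $[0,\infty)$, so $m_\infty$ has infinite mass. It follows that $|\log G*\pi_n(t)|\le C(1+t^2)$, and that $\gamma_{\pi_n}\to\gamma_{m_\infty}$ locally uniformly. Therefore $\log\gamma_{m_\infty}\ge0$ on $[0,\infty)$, with equality on the support of $m_\infty$.

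We continue with the argument of Smith (1971). The function $\log\gamma_{m_\infty}$ is real analytic, and by (3) it tends to $-\infty$ at $-\infty$. Its zeros are therefore isolated, and $m_\infty$ consists of atoms $t_0<t_1<\cdots\to\infty$.

Let $\theta^*(y)$ be the posterior mean under $m_\infty$ given the normal observation $y$. Then $\theta^*>t_0$ and $(\log G*m_\infty)'(y)=\theta^*(y)-y$. Hence
$$(\log\gamma_{m_\infty})'(t_0)=E\,\theta^*(t_0+Z)-t_0>0.$$
So $t_0$ is not an interior minimum, which forces $t_0=0$.

Finally, apply Lemma 5 to the indicators of $(-\infty,y_n\varepsilon]$, for any $y_n\to\infty$ with $y_n\le\sqrt n/2$. This gives $\pi_n([0,y_n])-y_n\to\kappa$. By a diagonal argument,
$$\lim_{t\to\infty}\limsup_n\big|\pi_n([0,t])-t-\kappa\big|=0.$$
Vague convergence and right continuity give the last assertion. ■

## 6. CONCLUSION

Under Conditions 1, the leading error in replacing an optimal prior by Jeffreys' prior comes from the boundary. Moving a fraction $\kappa S/(V\sqrt n)$ of the mass there removes this error in Wasserstein distance. For example, consider the Bernoulli family on $[a,b]\subset(0,1)$. Here $V=2(\arcsin\sqrt b-\arcsin\sqrt a)$, and for $a<x<b$,
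$$\varphi_n([a,x])=w^*([a,x])+\frac{\kappa}{V\sqrt n}\big(1-2w^*([a,x])\big)+o(n^{-1/2}).$$
For the normal location family on $[0,1]$, we get $\sqrt n\,W_1(\varphi_n,w^*)\to\kappa/2$.

No rate holds for all compact sets with non-empty interior. Take the normal location family on $\Theta=[0,1]\cup K$, where $K\subset[2,3]$ is a compact null set. The optimality condition and (3) give $G*G*\pi_n\ge1$ on $\sqrt n\,K$. The bound (6) uses no boundary regularity. It follows that $\pi_n$ has mass at least $c$ within a fixed distance of each point of $\sqrt n\,K$, and that $|\nu_n|$ is bounded. A packing argument gives
$$\varphi_n(K)\ge c\,\big|\{\theta:\operatorname{dist}(\theta,K)<n^{-1/2}\}\big|,$$
whereas $w^*(K)=0$. For suitable $K$, the right side tends to zero as slowly as we wish.

Two limitations remain. We know $\kappa$ only through its variational definition and the bounds of Theorem 1, which are approximately $0.903$ and $2.066$. Also, the experiment must be regular up to and slightly beyond the boundary. This excludes the Bernoulli family on the whole of $[0,1]$, where the local experiment at the endpoints is Poisson rather than normal.

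## REFERENCES

Abbott, M.C. and Machta, B.B. (2019). A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. *J. Stat. Phys.* **176**, 214–227.

Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Information Theory* **18**, 14–20.

Bernardo, J.M. (1979). Reference posterior distributions for Bayesian inference. *J. Roy. Statist. Soc. B* **41**, 113–147.

Blahut, R.E. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Information Theory* **18**, 460–473.

Clarke, B.S. and Barron, A.R. (1990). Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Information Theory* **36**, 453–471.

Clarke, B.S. and Barron, A.R. (1994). Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Planning and Inference* **41**, 37–60.

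Favano, A., Baniasadi, M., Zieder, I., Barletta, L. and Dytso, A. (2026). The binomial channel: on capacity, optimal inputs, and beta-binomial approximation. arXiv:2607.02683.

Firdaus, I.M.T.H., Barletta, L. and Dytso, A. (2026). An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel. arXiv:2612.01667.

Kemperman, J.H.B. (1974). On the Shannon capacity of an arbitrary channel. *Indag. Math.* **36**, 101–115.

Li, L. (2026). Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow. arXiv:2612.10235.

Lindley, D.V. (1956). On a measure of the information provided by an experiment. *Ann. Math. Statist.* **27**, 986–1005.

McKellips, A.L. (2004). Simple tight bounds on capacity for the peak-limited discrete-time channel. *Proc. IEEE Int. Symp. Information Theory*, 348.

Mourtada, J. (2023). Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279.

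Scholl, H.R. (1998). Shannon optimal priors on independent identically distributed statistical experiments converge weakly to Jeffreys' prior. *Test* **7**, 75–94.

Smith, J.G. (1971). The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Information and Control* **18**, 203–219.

Takeuchi, J. and Barron, A.R. (2024). Asymptotically minimax regret by Bayes mixtures. arXiv:2406.17929.

Xie, Q. and Barron, A.R. (1997). Minimax redundancy for the class of memoryless sources. *IEEE Trans. Information Theory* **43**, 646–657.

Yang, S. and Combes, R. (2025). From Bayesian asymptotics to general large-scale MIMO capacity. arXiv:2504.13325.

Zhang, Z. (1994). *Discrete noninformative priors.* Ph.D. Dissertation, Yale University.
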